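\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\tr}[1]{\mathrm{Tr}\left(#1\right)}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bket}[1]{\langle #1\rangle}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\KK}{{\mathbb K}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\XX}{{\mathcal X}}
\newcommand{\aaa}{{\mathbf a}}
\newcommand{\bbb}{{\mathbf b}}
\newcommand{\nnn}{{\mathbf N}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\nb}{{\bar n}}

\begin{document}

\title{Asymptotically time-optimal stabilization of large Fock states:\\
the delayed photon box with a tunable phase shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
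We determine how many probe atoms are needed to prepare, without post-selection, a prescribed large photon number state $\ket{\nb}$ in a lossless cavity. Each atom gives one bit of non-demolition information, which reaches the controller after a delay, and the actuator is a coherent field injection. We assume that injections are unbounded and that the controller may tune the phase shift per photon and the Ramsey phase of each atom. For a fixed delay and a fixed mean fidelity in $[\frac12,1)$, we prove that the minimal number of atoms, starting from the vacuum, is $\frac12\log_2\nb+O((\log\log\nb)^2)$. Starting from an unknown state with fewer than $m$ photons, it is $(\frac12+o(1))\log_2(m\max(m,\nb))$ as $\nb\to\infty$. For large $\nb$, the feedback attaining these bounds can be continued so as to converge almost surely from every initial state. With a fixed phase shift and bounded injections, at least of order $\nb^{1/4}$ atoms are needed from any coherent state. Starting from the vacuum, the logarithmic order survives empty pulses, missed atoms and detection errors.
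\end{abstract}

\section{Introduction}

A quantum feedback loop is useful only if it reaches its target before the environment destroys it. For a photon number state (Fock state) $\ket{\nb}$, whose lifetime is inversely proportional to $\nb$, the dependence of the preparation time on $\nb$ thus decides which states can be produced.

In the photon box, atoms cross a microwave cavity one by one and perform quantum non-demolition (QND) measurements of its photon number. Coherent pulses are injected between the atoms. Following~\cite{geremia,dotsenko}, Amini, Mirrahimi and Rouchon~\cite{amr} proved that a Lyapunov feedback makes a truncated model of this system converge almost surely to any chosen Fock state, although the results of the last $d$ atoms are not yet available. Such a loop was realized in~\cite{sayrin}. The theory was extended to imperfect measurements in~\cite{amini13} and, for approximate stabilization, to the untruncated oscillator in~\cite{somaraju}. The simulations of~\cite{amr} show that the delay slows down the convergence. These theorems do not say how many atoms a given target requires, nor how much of the slowdown is unavoidable.

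Large Fock states have since been approached in several ways. Adding photons one at a time takes $\nb$ steps~\cite{hofheinz}. A logarithmic number of generalized parity measurements extracts a Fock state from a coherent state, but either the success probability is of order $\nb^{-1/2}$~\cite{deng,zj25}, or the photon number obtained is random~\cite{zj26}. Amplitude amplification reaches a prescribed state in order $\nb^{1/4}$ iterations, using selective phase gates~\cite{roy,austin} or a dispersively coupled register of qubits~\cite{santos}. Short sequences based on a Kerr nonlinearity, a resource that we do not consider, have been optimized numerically~\cite{li}. The closest rigorous result that we know concerns spins. Yu et al.~\cite{yu} prepare the central Dicke state by logarithmically many rounds, each made of a rotation and a complete projective measurement. With one-bit probes, each of these rounds itself has a logarithmic cost.

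Here we give the controller of the photon box one more freedom: it chooses the phase shift per photon and the Ramsey phase of each atom, subject to the same delay as the injection. We show that the optimal number of atoms from the vacuum is then equivalent to $\frac12\log_2\nb$. This is the entropy of the photon number in a coherent state of mean $\nb$. To first order, imposing the photon number therefore costs no more than reading it, and a fixed delay costs nothing.

Section~\ref{sec:model} defines the model. In Section~\ref{sec:limits}, theorem~\ref{thm:lower} gives a lower bound valid for every feedback. Proposition~\ref{prop:fixed} shows that a fixed phase shift with bounded injections, as in~\cite{amr}, forces a time polynomial in $\nb$.

In Section~\ref{sec:feedback} we construct the feedback. Theorem~\ref{thm:main}, our main result, shows that it meets the lower bound to first order as $\nb\to\infty$, for fixed delay and fidelity, also when the initial state is unknown. Theorem~\ref{thm:global} adds global almost sure convergence for large $\nb$. No quantum filter has to be simulated.

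Section~\ref{sec:imperfect} treats imperfect detection (theorem~\ref{thm:noisy}) and photon loss (proposition~\ref{prop:loss}).

Several ingredients are borrowed. Reading binary digits with successively halved phase shifts goes back to~\cite{hbr,gn}, the combination of estimates at several scales to~\cite{kitaev}, and estimation with random settings to~\cite{shf}. Recentering a partially measured observable by feedback is familiar from spin squeezing~\cite{tmw,svm}. The last stage of our scheme adapts the fractional moment argument of~\cite{yu}. The cooling stage uses large displacements as in~\cite{eickbusch} and is related to modular variable cooling~\cite{deneeve}.

\section{The controlled Markov process}\label{sec:model}

The cavity is described on the full Fock space, with basis $(\ket n)_{n\ge0}$, annihilation operator $\aaa$ and number operator $\nnn=\aaa^\dag\aaa$. An injection of amplitude $\alpha\in\mathbb C$ is the unitary $D_\alpha=e^{\alpha\aaa^\dag-\alpha^*\aaa}$. An atom with phase shift $\vartheta\in\mathbb R$ and Ramsey phase $\varphi\in\mathbb R$ gives a result $s\in\{0,1\}$ (called $g$ and $e$ in~\cite{amr}), with measurement operators
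$$
M_s=\cos\left(\varphi+\vartheta\nnn-s\tfrac\pi2\right).
$$
Step $k$ consists of one injection followed by one atom, with control $u_k=(\alpha_k,\vartheta_k,\varphi_k)$:
\begin{equation}\label{eq:main}
\rho_{k+1}=\frac{M_{s_k}D_{\alpha_k}\rho_kD_{\alpha_k}^\dag M_{s_k}}{\tr{M_{s_k}D_{\alpha_k}\rho_kD_{\alpha_k}^\dag M_{s_k}}}.
\end{equation}
The denominator is the probability of the result $s_k$. A step with $u_k=0$ leaves the state unchanged. We call it idle, and it is counted like any other step.

A \emph{feedback with delay $d$} chooses $u_k$ as a function of $k$, of $s_0,\ldots,s_{k-d-1}$ and possibly of an independent random seed. For constant $\vartheta_k$ and $\varphi_k$, this is the model of~\cite{amr} without truncation.

Expanding the cosines gives the Kraus map of one step:
\begin{equation}\label{eq:kraus}
\KK_u(\rho)=\sum_sM_sD_\alpha\rho D_\alpha^\dag M_s=\tfrac12\sum_\pm e^{\pm i\vartheta\nnn}D_\alpha\rho D_\alpha^\dag e^{\mp i\vartheta\nnn}.
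\end{equation}
On average, an atom thus rotates the field by $\pm\vartheta$, whatever $\varphi$ is.

The target is $\bar\rho=\ket\nb\bra\nb$ with $\nb\geq1$, and the mean fidelity is $F_k=\EE\bket{\nb|\rho_k|\nb}$. For an integer $m\ge1$, let $\Pi_m$ be the projector on the span of $\ket0,\ldots,\ket{m-1}$, and let $\XX_m$ be the set of density matrices supported there. In particular $\XX_1$ contains only the vacuum. The \emph{optimal preparation time} $k^*=k^*(\nb,m,d,\epsilon)$ is the least $k$ for which a single feedback with delay $d$ gives $F_k\ge1-\epsilon$ for all $\rho_0\in\XX_m$. We will compare it with
\begin{equation}\label{eq:H}
H=\tfrac12\log\big(m\max(m,\nb)\big).
\end{equation}
Here and below, $\log$ is the logarithm in base $2$ and $C$ is an absolute constant that may change from line to line. The trace norm and the Hilbert--Schmidt norm are written $\|\cdot\|_1$ and $\|\cdot\|_2$.

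\begin{rem}
Adding $\pi$ to $\vartheta$ multiplies $M_s$ by $(-1)^\nnn$. This operator commutes with $\bar\rho$ and with all measurement operators, and it reverses the sign of later injections. Imposing $|\vartheta_k|\le\pi/2$ therefore does not change $k^*$.
\end{rem}

\section{Limits on the convergence speed}\label{sec:limits}

In this section $\ket z=D_z\ket0$ denotes a coherent state. Consider the probability measure $Q(dz)=|\bket{z|\nb}|^2\,d^2z/\pi$ on $\mathbb C$. It is rotation invariant, and a disc of radius $r$ covers at most a fraction $r/R$ of a circle of radius $R$. Using the log-convexity of $\Gamma$, we get
\begin{equation}\label{eq:disc}
Q(\text{any disc of radius }r)\le r\int\frac{Q(dz)}{|z|}=r\,\frac{\Gamma(\nb+\frac12)}{\nb!}\le\frac r{\sqrt\nb}.
\end{equation}

\subsection{Arbitrary feedback}

\begin{thm}\label{thm:lower}
Take $\rho_0=\Pi_m/m$. Every feedback with delay $d$ satisfies
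$$
F_k\le3\cdot2^{\max(k-d-1,0)-H}.
$$
Consequently $k^*\ge H+d-2$ when $\epsilon\le\frac12$ and $\nb>36$.
\end{thm}

\begin{proof}
We first bound the fidelity of a displaced copy of $\rho_0$. The thermal state
$$
\tau=\tfrac1{m+1}\left(\tfrac m{m+1}\right)^{\nnn}=\int e^{-|z|^2/m}\ket z\bra z\,\frac{d^2z}{\pi m}
$$
satisfies $\rho_0\le3\tau$, because $(1+1/m)^m\le3$. For any $\beta\in\mathbb C$, inequality~\eqref{eq:disc} gives
$$
\bket{\nb|D_\beta\tau D_\beta^\dag|\nb}=\frac1m\int e^{-|z-\beta|^2/m}Q(dz)
=\frac1m\int_0^\infty e^{-t}\,Q\big(|z-\beta|\le\sqrt{mt}\big)\,dt\le\frac1{\sqrt{m\nb}}.
$$
Since also $\rho_0\le1/m$, we obtain $\bket{\nb|D_\beta\rho_0D_\beta^\dag|\nb}\le3\cdot2^{-H}$.

By averaging, we may fix the seed. Set $j=\max(k-d-1,0)$. The results $s_0,\ldots,s_{j-1}$ determine all the controls $u_0,\ldots,u_{k-1}$. Write $\EE\rho_k$ as a sum of $2^j$ terms, one for each value of these results. For $\rho\ge0$ we have $M_sD_\alpha\rho D_\alpha^\dag M_s\le\KK_u(\rho)$, and all these maps preserve the operator order. Each term is therefore at most $\KK_{u_{k-1}}\circ\cdots\circ\KK_{u_0}(\rho_0)$, for the corresponding controls. By~\eqref{eq:kraus} and the rotation invariance of $\rho_0$, this is a convex combination of states $D_\beta\rho_0D_\beta^\dag$. The bound on $F_k$ follows.

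If $\nb>36$ then $3\cdot2^{-H}<\frac12$, so $F_k\ge\frac12$ requires $k-d-1\ge H-\log6$.
\end{proof}

\begin{rem}\label{rem:coherent}
A quantum memory does not help to first order. Suppose that each atom couples to the field through $e^{i\vartheta\nnn\sigma_z}$, and that the atoms and a memory undergo arbitrary quantum operations between passages, $\alpha$ and $\vartheta$ remaining classical controls. A positive operator is at most twice its dephasing in the $\sigma_z$ basis of one atom. The final state is thus at most $2^k$ times the state obtained by dephasing each atom before its passage. In the latter process the field only undergoes random rotations and displacements, drawn independently of its state. Hence $F_k\le3\cdot2^{k-H}$.
\end{rem}

\subsection{Fixed phase shift and bounded injections}

\begin{prop}\label{prop:fixed}
Let $\rho_0$ be any coherent state $\ket{z_0}\bra{z_0}$. If $\vartheta_k=\vartheta$ is constant and $|\alpha_k|\le\bar\alpha$, then for every feedback, even without delay, and every $k\ge1$,
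$$
F_k\le\frac{4(\bar\alpha+2)k^2}{\sqrt\nb}+\frac1{10}.
$$
\end{prop}

\begin{proof}
Fix the seed. For a record $s$ of $k$ results, let $\psi_s$ be the unnormalized state vector, so that $\sum_s\|\psi_s\|^2=1$. Expanding the cosines writes $\psi_s$ as a combination of $2^k$ coherent states with coefficients of modulus $2^{-k}$. Each amplitude lies within $\bar\alpha k$ of one of the points $z_0e^{ij\vartheta}$, $j=-k,-k+2,\ldots,k$.

Let $\Omega$ be the union of the $k+1$ discs of radius $(\bar\alpha+2)k$ around these points. Since $|\bket{z|z'}|^2=e^{-|z-z'|^2}$, the function $z\mapsto\bket{z|\psi_s}$ has norm at most $e^{-2k^2}$ in $L^2(\mathbb C\setminus\Omega,d^2z/\pi)$. We split the integral $\bket{\nb|\psi_s}=\int\bket{\nb|z}\bket{z|\psi_s}\,d^2z/\pi$ over $\Omega$ and its complement, and get
$$
|\bket{\nb|\psi_s}|\le Q(\Omega)^{1/2}\|\psi_s\|+e^{-2k^2}.
$$
Thus $F_k\le2Q(\Omega)+2^{k+1}e^{-4k^2}$, and~\eqref{eq:disc} concludes the proof.
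\end{proof}

\section{Fast stabilization with delays}\label{sec:feedback}

\subsection{Feedback scheme}\label{ssec:scheme}

The scheme is motivated by the following picture. When the field has an amplitude close to $\sqrt\nb$ and a well-defined phase, a real injection $\alpha$ translates its photon number by about $2\alpha\sqrt\nb$. A complete measurement of $\nnn$ erases the phase, and this property is lost. A measurement with precision $w$ spreads the phase by only about $1/w$. An offset of size $W$ can then still be removed, with an error of about $W/w$. We therefore stop measuring when $w$ is near $\sqrt W$, correct the offset, and start again. Each round reads only new binary digits of the photon number, so the costs of the rounds form a telescopic sum.

The scheme depends on an integer $\lambda\ge7$. We set $\Lambda=2^\lambda$ and $\delta=(d+1)/\Lambda$, and we assume
\begin{equation}\label{eq:standing}
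\delta\le1,\qquad\log\log\nb\le\lambda\le\tfrac1{20}\log\nb.
\end{equation}
Let $Y=\nnn-\nb$. After a shift of $\varphi$, the measurement operators read $\cos(\varphi+\vartheta Y-s\frac\pi2)$.

A \emph{reading} of $Y$ with range $W$ and precision $w$, where $0<w<W$, is the following block of steps without injection. Set
$$
B=\left\lceil\frac{\log(W/w)}{d+1}\right\rceil,\qquad K=B+\lambda+2,\qquad T_j=4w\,2^{(d+1-j)B}\quad(0\le j\le d+1).
$$
We send $(d+1)K$ consecutive atoms and deal them cyclically into groups $j=0,\ldots,d$. Successive atoms of a group are $d+1$ steps apart, so each of them can be set using all the earlier results of its group. In group $j$ we start from $z_0=0$. The $i$-th atom, $1\le i\le K$, is given the settings
$$
\vartheta=\pi2^{K-i}/T_j,\qquad\varphi=-\pi z_{i-1}/2^i,
$$
and its result $s$ defines $z_i=z_{i-1}+2^{i-1}s$. The group returns the lattice $G_j=T_j(2^{-K}z_K+\ZZ)$.

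After $d$ further idle steps, all results are available. Let $y_0=0$, and let $y_{j+1}$ be a point of $G_j$ closest to $y_j$. The estimate $\hat y$ is the point of $[-W,W]$ closest to $y_{d+1}$.

Readings are used in two kinds of rounds.
\begin{itemize}
\item A \emph{focusing round} with parameters $(W,w)$ is a reading followed by the injection $\alpha=-\hat y/(2\sqrt\nb)$.
\item A \emph{capture round} is a reading with range $R=4\Lambda^4$ and precision $\frac13$, followed by the injection
\begin{equation}\label{eq:kick}
\alpha(x)=|x|\sqrt{\frac c{2(\nb+x)+1}},\qquad c=\tfrac1{200},
\end{equation}
where $x$ is an integer closest to $\hat y$.
\end{itemize}
The injection that closes a round is applied in the first step of the next one, and consecutive injections are merged. Each round uses only its own results. It therefore acts on the mean state $\EE\rho_k$ by a fixed quantum channel, which does not increase trace distances.

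\subsection{Preparation time in closed-loop}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $d\ge0$, $0<\epsilon\le\frac12$ and $\nb\ge2$. Set
$$
\ell=\log\frac{(d+1)\log\nb}{\epsilon},
$$
and assume that $\log\nb\ge C\ell$. Then, for every $m\ge1$ and with $H$ given by~\eqref{eq:H},
$$
H+d-2\ \le\ k^*\ \le\ H+C(d+1)\,\ell\,\big(\ell+\sqrt{\log\nb}\big).
$$
If $m\le\sqrt\nb$, the upper bound improves to $k^*\le H+C(d+1)\ell^2$.
\end{thm}

For fixed $d$ and $\epsilon$, the ratio $k^*/H$ thus tends to $1$ as $\nb\to\infty$, uniformly in $m$. For the vacuum and fixed $\epsilon$, we have $k^*\sim\frac12\log\nb$ even if the delay grows, as long as $d=o(\log\nb/(\log\log\nb)^2)$.

\begin{proof}
The lower bound is theorem~\ref{thm:lower}. The upper bound uses five lemmas, which are stated and proved below:
\begin{itemize}
\item lemma~\ref{lem:reading} shows that a reading yields one bit per atom, up to an additive overhead;
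\item lemma~\ref{lem:shift} shows that a focusing round recenters the photon number when the phase is well defined;
\item lemma~\ref{lem:focus} iterates this to reach the window $|Y|\le4\Lambda^2$;
\item lemma~\ref{lem:capture} shows that capture rounds lead from this window to $\bar\rho$;
\item lemma~\ref{lem:cool} reduces large values of $m$ to smaller ones, again at one bit per atom.
\end{itemize}
Take $\lambda=\lceil C_0\ell\rceil$, with an absolute constant $C_0\ge7$ chosen at the end. If the constant of the theorem is large compared with $C_0$, then~\eqref{eq:standing} holds.

Suppose that $m\le\sqrt\nb$. Lemma~\ref{lem:focus} applies with $h=\frac18\log\nb$, since $\nb\Lambda^{-4}4^{-h}\ge\nb^{3/4-1/5}$. We follow it by lemma~\ref{lem:capture}, and add one step for the last injection. The total length is at most $H+C(d+1)\lambda^2$.

For general $m$, take $h=\sqrt{\log\nb}$ and $m_1=\lfloor\nb\Lambda^{-4}4^{-h}\rfloor$. By~\eqref{eq:standing}, $m_1\ge\frac12\nb^{3/5}\ge4\Lambda^2$. If $m\le m_1$, we proceed as above with this $h$. If $m>m_1$, we first apply lemma~\ref{lem:cool}. By inequality~\eqref{eq:gentle} of the appendix, the resulting mean state is within $C\sqrt\delta$ of $\XX_{m_1}$ in trace norm. We then apply lemma~\ref{lem:focus} for $\XX_{m_1}$, and lemma~\ref{lem:capture}. The leading terms of the lengths add up to
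$$
\log\frac m{m_1}+\tfrac12\log(m_1\nb)=\log m+\tfrac12\log\frac\nb{m_1}\le H+2\lambda+h+1.
$$
In both cases the total length is at most $H+C(d+1)\lambda(\lambda+\sqrt{\log\nb})$.

Finally, the errors of the three stages add up to at most
$$
C\big(\sqrt\delta+\sqrt{\delta\log\nb}+\lambda\sqrt\delta\big)\le C\sqrt\delta\,\log\nb\le C\epsilon\,2^{\ell-\lambda/2},
$$
where $C$ does not depend on $C_0$. As $\ell\ge1$, this is at most $\epsilon$ for $C_0$ large enough.
\end{proof}

The first lemma holds for any self-adjoint operator $Y$ placed in the measurement operators. We write $f_s(Y)$ for the product of these operators along the record $s$ of a reading.

\begin{lem}\label{lem:reading}
A reading with range $W$ and precision $w$ has the following properties.
\begin{itemize}
\item[(i)] It lasts at most $\log(W/w)+(d+1)(\lambda+4)$ steps.
\item[(ii)] The map $\rho\mapsto\sum_sf_s(Y)\rho f_s(Y)$ is a mixture of the maps $\rho\mapsto e^{i\theta Y}\rho e^{-i\theta Y}$ with $|\theta|\le2\pi\Lambda/w$.
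\item[(iii)] For every real $y$ with $|y|\le W$, the records such that $|\hat y(s)-y|>w$ have probability at most $\delta$ under the law $s\mapsto f_s(y)^2$.
\end{itemize}
\end{lem}

\begin{proof}
The length is $(d+1)K+d$, which gives (i).

The phase shifts do not depend on the results, and~\eqref{eq:kraus} does not depend on $\varphi$. Summing over the results from the last one to the first therefore gives a mixture of rotations by angles $\sum\pm\vartheta$. The phase shifts of group $j$ add up to at most $\pi2^K/T_j=4\pi\Lambda/T_{j+1}$. Since $B\ge1$ and $T_{d+1}=4w$, summing over $j$ gives (ii).

For (iii), fix a group $j$ and set $\Delta=y/T_j-2^{-K}z_K$. The $i$-th atom contributes the factor $\cos^2(\pi2^{K-i}y/T_j-\pi z_i/2^i)$, and $z_K-z_i$ is a multiple of $2^i$. The value $z_K\in\{0,\ldots,2^K-1\}$ thus has probability
$$
\prod_{i=1}^K\cos^2(\pi2^{K-i}\Delta)=\frac{\sin^2(\pi2^K\Delta)}{4^K\sin^2(\pi\Delta)}\le\frac1{4\big(2^K\mathrm{dist}(\Delta,\ZZ)\big)^2}
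$$
whenever $\Delta\notin\ZZ$. The possible values of $2^K\Delta$ are spaced by $1$. Hence the event $2^K\mathrm{dist}(\Delta,\ZZ)\ge\Lambda$ has probability at most $\frac12\sum_{r\ge0}(\Lambda+r)^{-2}\le1/\Lambda$.

Outside an event of probability $\delta$, every lattice $G_j$ therefore has a point at distance less than $T_j\Lambda2^{-K}=T_{j+1}/4$ from $y$. If $|y_j-y|\le T_j/4$, this point is at distance less than $T_j/2$ from $y_j$, so it is $y_{j+1}$. As $|y_0-y|\le W\le T_0/4$, induction gives $|y_{d+1}-y|\le w$. Projecting on $[-W,W]$ does not increase this distance.
\end{proof}

Set $\bbb=\aaa-\sqrt\nb$. We measure the phase spread and the concentration of the photon number by
$$
v(\rho)=\nb^{-1/2}\|\bbb^\dag\rho^{1/2}\|_2,\qquad p_W(\rho)=\tr{\rho\,\one_{|Y|\le W}}.
$$
Note that $v(\rho)^2$ is linear in $\rho$.

\begin{lem}\label{lem:shift}
Let $\rho'$ be the mean state after a focusing round with parameters $(W,w)$, applied to a state $\rho$ with $v(\rho)<\infty$. Set $\bar v=v(\rho)+2\pi\Lambda/w+W/(2\nb)$. Then
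$$
v(\rho')\le\bar v,\qquad p_{2w}(\rho')\ge p_W(\rho)-\delta-C\left(\frac{W\bar v}w+\frac W{w^3}\right).
$$
\end{lem}

\begin{proof}
Let $\sigma_s=f_s(Y)\rho f_s(Y)$ and $\sigma=\sum_s\sigma_s$. Then $\rho'=\sum_sD_{\alpha_s}\sigma_sD_{\alpha_s}^\dag$, where $\alpha_s=-\hat y(s)/(2\sqrt\nb)$ has modulus at most $W/(2\sqrt\nb)$.

We have $e^{-i\theta\nnn}\bbb^\dag e^{i\theta\nnn}=e^{-i\theta}\bbb^\dag+(e^{-i\theta}-1)\sqrt\nb$. A rotation by $\theta$ thus increases $v$ by at most $|\theta|$, and lemma~\ref{lem:reading}(ii) gives $v(\sigma)\le v(\rho)+2\pi\Lambda/w$. Since $D_{\alpha_s}^\dag\bbb^\dag D_{\alpha_s}=\bbb^\dag+\alpha_s$, Minkowski's inequality gives $v(\rho')\le v(\sigma)+W/(2\nb)\le\bar v$.

For the second bound we compare characteristic functions. Fix $t\in\mathbb R$ and a record $s$. Write $\alpha=\alpha_s$ and $\gamma=\alpha(1-e^{-it})$. Then $\sqrt\nb(\gamma-\gamma^*)=-i\hat y\sin t$, so identity~\eqref{eq:weyl} of the appendix becomes
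$$
D_\alpha^\dag e^{itY}D_\alpha=e^{i\chi}\,e^{it(Y-\hat y)}\,e^{\gamma\bbb^\dag-\gamma^*\bbb},\qquad\chi=\alpha^2\sin t+\hat y\,(t-\sin t).
$$
Here $|\chi|\le W^2|t|/(4\nb)+W|t|^3/6$. Moreover $\|\bbb\psi\|\le\|\bbb^\dag\psi\|$, so that
$$
\|(e^{\gamma\bbb^\dag-\gamma^*\bbb}-1)\psi\|\le2|\gamma|\,\|\bbb^\dag\psi\|\le|t|\,W\,\nb^{-1/2}\|\bbb^\dag\psi\|.
$$
The Cauchy--Schwarz inequality gives $\sum_s\|\sigma_s^{1/2}\|_2\|\bbb^\dag\sigma_s^{1/2}\|_2\le\sqrt\nb\,v(\sigma)$. Taking traces against $\sigma_s$ and summing over $s$, we obtain
\begin{equation}\label{eq:char}
\Big|\tr{\rho'e^{itY}}-\sum_s\tr{\sigma_se^{it(Y-\hat y(s))}}\Big|\le W\bar v\,|t|+W|t|^3.
\end{equation}
Fix a smooth function $g$ with $\one_{[-1,1]}\le g\le\one_{[-2,2]}$. It can be written $g(y)=\int\tilde g(\tau)e^{i\tau y}d\tau$ with $\tilde g$ rapidly decreasing. Integrating~\eqref{eq:char} at $t=\tau/w$ yields
$$
p_{2w}(\rho')\ge\tr{\rho'g(Y/w)}\ge\sum_s\tr{\sigma_s\,g\big((Y-\hat y(s))/w\big)}-C\left(\frac{W\bar v}w+\frac W{w^3}\right).
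$$
The last sum equals $\sum_n\bket{n|\rho|n}\sum_sf_s(n-\nb)^2g\big((n-\nb-\hat y(s))/w\big)$. By lemma~\ref{lem:reading}(iii), it is at least $(1-\delta)p_W(\rho)$.
\end{proof}

\begin{lem}\label{lem:focus}
Let $h\ge1$ and $m\le\nb\Lambda^{-4}4^{-h}$. The injection $\sqrt\nb$, followed by at most $\lambda+h^{-1}\log\nb$ suitable focusing rounds, takes every $\rho_0\in\XX_m$ to a mean state $\rho$ with
$$
p_{4\Lambda^2}(\rho)\ge1-C\delta\log\nb.
$$
The number of steps is at most $\frac12\log(m\nb)+C(d+1)\lambda(\lambda+h^{-1}\log\nb)$.
\end{lem}

\begin{proof}
Set $\nu=\sqrt{m/\nb}$, so that $\Lambda^2\nu\le2^{-h}$. Set $W_0=\Lambda\sqrt{m\nb}=\Lambda\nu\nb$, which is at most $\nb$. Conjugation by the first injection turns $\bbb$ into $\aaa$, and $Y$ into $\sqrt\nb(\aaa+\aaa^\dag)+\nnn$. After it, we thus have $v\le\nu$, and the mean of $Y^2$ is at most $9m\nb$. Hence $p_{W_0}\ge1-9/\Lambda^2$.

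As long as $W_j>4\Lambda^2$, define
$$
W_{j+1}=\max\big(\Lambda^2\nu W_j,\ \Lambda\sqrt{W_j}\big),
$$
and perform a focusing round with $W=W_j$ and $w=W_{j+1}/2$. We have $2\Lambda^2<W_{j+1}\le W_j/2$. The first bound of lemma~\ref{lem:shift} then shows that, in round $j$,
$$
\bar v\le\nu+\sum_{i\le j}\left(\frac{4\pi\Lambda}{W_{i+1}}+\frac{W_i}{2\nb}\right)\le2\Lambda\nu+\frac{8\pi\Lambda}{W_{j+1}}.
$$
By the second bound, $p_{W_{j+1}}$ after the round falls short of $p_{W_j}$ before the round by at most
$$
\delta+C\Lambda\left(\frac{\nu W_j}{W_{j+1}}+\frac{W_j}{W_{j+1}^2}\right)\le\delta+\frac C\Lambda\le C\delta.
$$

Let $J$ be the number of rounds. The quantity $\log(W_j/\Lambda^2)$ starts below $\log\nb$ and stays above $1$. Each round either halves it or lowers it by at least $h$. Therefore $J\le\log\log\nb+h^{-1}\log\nb$, which gives the bounds on the number of rounds and on $p_{4\Lambda^2}$. By lemma~\ref{lem:reading}(i), the number of steps is at most
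$$
\sum_{j<J}\left(\log\frac{2W_j}{W_{j+1}}+(d+1)(\lambda+4)\right)\le\log W_0+J(d+1)(\lambda+5),
$$
and $\log W_0=\frac12\log(m\nb)+\lambda$.
\end{proof}

\begin{lem}\label{lem:capture}
Let $\rho'$ be the mean state after $J'=\lceil3200\ln(2\Lambda^2)\rceil$ capture rounds applied to a state $\rho$. Then
$$
\bket{\nb|\rho'|\nb}\ge1-C\sqrt{1-p_{4\Lambda^2}(\rho)}-C\lambda\sqrt\delta.
$$
These rounds last at most $C(d+1)\lambda^2$ steps.
\end{lem}

\begin{proof}
The length follows from lemma~\ref{lem:reading}(i). We first study an ideal round. It sends $n=\nb+x$, with $|x|\le R$, to $n'=\nb+x'$ with probability $|\bket{n'|D_{\alpha(x)}|n}|^2$. We claim that
\begin{equation}\label{eq:drift}
\EE\,|x'|^{1/2}\le\left(1-\tfrac1{3200}\right)|x|^{1/2}.
\end{equation}
This is clear for $x=0$, since $\alpha(0)=0$.

For $x\ne0$, set $\mu=\alpha(x)^2$ and $V=(2n+1)\mu=cx^2$. By~\eqref{eq:standing} we have $R\le\nb/20$, so $\mu\le c|x|/20$. The jump $\zeta=x'-x$ has the law of $A+\mu$ in the state $\ket n$, where $A=\nnn-n+\alpha(x)(\aaa+\aaa^\dag)$. Computing $A\ket n$ and $A^2\ket n$ shows that the first four moments of $A$ are $0$, $V$, $\mu$ and $V+\mu^2(6n^2+6n+3)$. Hence
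\begin{gather*}
\EE\zeta=\mu,\qquad\EE\zeta^2=V+\mu^2,\qquad\EE\zeta^3=\mu+3V\mu+\mu^3,\\
\EE(\zeta^4-\zeta^2)=\tfrac32V^2+\tfrac92\mu^2+6V\mu^2+\mu^4.
\end{gather*}
For $Z=\zeta/x$, this gives
$$
|\EE Z|\le\tfrac c{20},\qquad\EE Z^2\ge c,\qquad|\EE Z^3|\le\tfrac c{10},\qquad\EE\big(Z^2(Z^2-x^{-2})\big)\le2c^2.
$$
Whenever $xz$ is an integer, we have
$$
|1+z|^{1/2}\le1+\frac z2-\frac{z^2}8+\frac{z^3}{16}+3z^2(z^2-x^{-2}).
$$
Indeed, the last term is then non-negative, and the case $z\ge-1$ follows from Taylor's formula. If $z<-1$, then $|xz|\ge2$ and the last term is at least $\frac94z^4$, which exceeds $|z|^{1/2}+|z|/2+z^2/8+|z|^3/16$. Taking expectations, we find
$$
\EE|1+Z|^{1/2}\le1+c\left(\tfrac1{40}-\tfrac18+\tfrac1{160}+6c\right)\le1-\tfrac c{16},
$$
which is~\eqref{eq:drift}.

Start this Markov chain from $|x|\le4\Lambda^2$, and stop it when $|x|>R$. The process $|x|^{1/2}$ is a super-martingale. By Doob's inequality, the chain is stopped with probability at most $(4\Lambda^2/R)^{1/2}=1/\Lambda$. By~\eqref{eq:drift}, the probability that it is neither stopped nor at $0$ after $J'$ rounds is at most $2\Lambda(1-\frac1{3200})^{J'}\le1/\Lambda$.

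We now compare the channel $\Phi$ of a true capture round with the ideal map
$$
\Psi(\omega)=\sum_{|n-\nb|\le R}\bket{n|\omega|n}\,D_{\alpha(n-\nb)}\ket n\bra nD_{\alpha(n-\nb)}^\dag.
$$
Take $\omega\ge0$ with trace at most $1$, and set $\xi=\delta+\tr{\omega\one_{|Y|>R}}$. Let $\sigma_s=f_s(Y)\omega f_s(Y)$, and let $E_s$ be the projector on the Fock state announced by the record $s$. Lemma~\ref{lem:reading}(iii) gives $\sum_s\tr{\sigma_s(1-E_s)}\le\xi$. By~\eqref{eq:gentle} and the Cauchy--Schwarz inequality, $\sum_s\|\sigma_s-E_s\sigma_sE_s\|_1\le2\sqrt\xi$. Applying the injections to the operators $E_s\sigma_sE_s$ and summing gives the terms of $\Psi(\omega)$, each multiplied by a factor in $[1-\delta,1]$. Thus
$$
\|\Phi(\omega)-\Psi(\omega)\|_1\le2\sqrt\xi+\delta\le3\sqrt\xi.
$$

Finally, let $\omega_0=\one_{|Y|\le4\Lambda^2}\,\rho\,\one_{|Y|\le4\Lambda^2}$. The diagonal of $\Psi^j(\omega_0)$ is the distribution of the above chain at time $j$, with the paths stopped before time $j$ removed. Its weight on $|Y|>R$ is at most $1/\Lambda\le\delta$. Therefore
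$$
\|\Phi^{J'}(\omega_0)-\Psi^{J'}(\omega_0)\|_1\le\sum_{j<J'}\|(\Phi-\Psi)(\Psi^j(\omega_0))\|_1\le3J'\sqrt{2\delta}.
$$
We also have $\bket{\nb|\Psi^{J'}(\omega_0)|\nb}\ge p_{4\Lambda^2}(\rho)-2/\Lambda$. Bounding $\|\rho-\omega_0\|_1$ by~\eqref{eq:gentle} ends the proof.
\end{proof}

\begin{lem}\label{lem:cool}
Let $m>m_1\ge4\Lambda^2$ be integers. There is a feedback of at most $\log(m/m_1)+C(d+1)\lambda$ steps that takes every $\rho_0\in\XX_m$ to a mean state $\rho$ with $\tr{\rho(1-\Pi_{m_1})}\le C\delta$.
\end{lem}

\begin{proof}
Consider the quadratures $X=(\aaa+\aaa^\dag)/2$ and $P=(\aaa-\aaa^\dag)/(2i)$. Identity~\eqref{eq:weyl} shows that, for real $\beta\to\infty$,
$$
D_\beta^\dag\,e^{i\theta(\nnn-\beta^2)/(2\beta)}D_\beta\longrightarrow D_{i\theta/2}=e^{i\theta X}\qquad\text{strongly.}
$$
With $D_{i\beta}$ in place of $D_\beta$, the limit is $e^{i\theta P}$. A reading of $(\nnn-\beta^2)/(2\beta)$, placed between two opposite injections, thus converges to a reading of $X$ or of $P$. There are finitely many records and $\Pi_m$ has finite rank. For the two readings below, the mean states therefore converge in trace norm, uniformly on $\XX_m$. Taking $\beta$ large makes the error at most $\delta$, so we may argue with exact readings of $X$ and $P$.

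Set $W=\Lambda\sqrt m$ and $w=\sqrt{m_1/\Lambda}$. With this range and precision, read $X$ and inject $-\hat y$. Then read $P$ and inject $-i\hat y$, using the new estimate. As $2\log(W/w)=\log(m/m_1)+3\lambda$, the length is as claimed.

Initially, $X^2$ and $P^2$ have means at most $m$. By lemma~\ref{lem:reading}(ii), a reading of one quadrature translates the other by a random amount of modulus at most $\pi\Lambda/w\le w\le W/2$. The following injection commutes with that other quadrature. Chebyshev's inequality and lemma~\ref{lem:reading}(iii) then show that the events $|X|>2w$ and $|P|>w$ each have probability at most $C\delta$ in the final mean state $\rho$.

For $\gamma=\gamma_1+i\gamma_2$, the operator $D_\gamma$ equals $e^{2i\gamma_2X}e^{-2i\gamma_1P}$ up to a phase of angle at most $|\gamma|^2$. The triangle inequality gives
$$
1-\mathrm{Re}\,\tr{\rho D_\gamma}=\tfrac12\|(D_\gamma-1)\rho^{1/2}\|_2^2\le C\big(|\gamma|^2w^2+\delta+|\gamma|^4\big).
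$$
We average over a centered complex Gaussian $\gamma$ with $\EE|\gamma|^2=1/m_1$. By~\eqref{eq:gauss},
$$
\tr{\rho\,(1-e^{-\nnn/m_1})}\le C\big(w^2/m_1+\delta+m_1^{-2}\big)\le C\delta.
$$
The left side is at least $(1-e^{-1})\tr{\rho(1-\Pi_{m_1})}$.
\end{proof}

\subsection{Global convergence}

We call the feedback constructed in the proof of theorem~\ref{thm:main} a \emph{run of size $m$}.

\begin{thm}\label{thm:global}
Under the assumptions of theorem~\ref{thm:main}, the run of size $m$ can be continued into a feedback with delay $d$ such that:
\begin{itemize}
\item for $\rho_0\in\XX_m$, $F_k\ge1-\epsilon$ at the end of the run and at all later times;
\item for every density matrix $\rho_0$ on the Fock space, $\|\rho_k-\bar\rho\|_1\to0$ almost surely.
\end{itemize}
\end{thm}

\begin{proof}
After a run, we watch the cavity with the constant control $\alpha=0$, $\vartheta=1$, $\varphi=-\nb$. Then $M_0=\cos(\nnn-\nb)$, whose powers converge strongly to $\bar\rho$. If the watch starts from $\rho$, the result $1$ never occurs with probability $\bket{\nb|\rho|\nb}$, and on this event the state converges to $\bar\rho$. At any later time, the records with no result $1$ in the watch contribute exactly $\bket{\nb|\rho|\nb}$ to the mean fidelity. This proves the first statement.

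When a result $1$ reaches the controller, it starts a new run, followed by a new watch. The first run has index $0$. Let $A_i$ be the sum, over the steps of run $i$, of the largest possible $|\alpha|$. For $j\ge1$, run $j$ is given the size
$$
m^{(j)}=\Big\lceil j\,\big(1+\textstyle\sum_{i<j}A_i\big)^2\Big\rceil.
$$
Let $q_j$ be the probability that run $j$ starts. Let $\omega_j$ be the unnormalized mean state at its start, of trace $q_j$. It suffices to prove that $q_j\to0$.

Assume first that $\tr{\nnn\rho_0}<\infty$. Measurements preserve the mean photon number. By Minkowski's inequality, an injection increases its square root by at most the largest possible $|\alpha|$. Hence $\tr{\nnn\omega_j}^{1/2}\le\tr{\nnn\rho_0}^{1/2}+\sum_{i<j}A_i$, and Markov's inequality gives $\tr{\omega_j(1-\Pi_{m^{(j)}})}=O(1/j)$. Now $q_{j+1}$ is the weight outside $\ket\nb$ after run $j$ is applied to $\omega_j$. Theorem~\ref{thm:main} and~\eqref{eq:gentle} yield $q_{j+1}\le\epsilon q_j+O(j^{-1/2})$, so $q_j\to0$.

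In general, each $q_j$ is a linear function of $\rho_0$ of norm at most $1$, and states of finite energy are dense in trace norm. The limit is therefore $0$ for every $\rho_0$.
\end{proof}

\section{Imperfect detection and photon loss}\label{sec:imperfect}

\subsection{Imperfect detection}

We consider the three imperfections listed at the end of~\cite{amr}, with at most one atom per pulse. A pulse contains an atom with probability $p_1>0$. An atom is detected with probability $p_2>0$. A detected result is inverted with probability $p_3<\frac12$. All these events are independent. A missed atom still acts on the field, and the controller sees only the reported results. Set $\kappa=p_1p_2(1-2p_3)$.

\begin{thm}\label{thm:noisy}
There is an absolute constant $C$ with the following property. Let $0<\epsilon\le\frac12$, $\nb\ge2$ and $m\le\sqrt\nb$. Set $\ell_\kappa=\log\big(\log\nb/(\kappa\epsilon)\big)$, and assume that $\log\nb\ge C\ell_\kappa$. Then, for every delay $d$, a randomized feedback gives $F_k\ge1-\epsilon$ for all $\rho_0\in\XX_m$ at a time
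$$
k\le C\kappa^{-2}\big(\log\nb+\ell_\kappa^2\big)+Cd\,\ell_\kappa.
$$
It uses at most $C\ell_\kappa$ injections, and its settings $\vartheta,\varphi$ do not depend on the results.
\end{thm}

An ideal controller can simulate the imperfections with its seed, so theorem~\ref{thm:lower} still applies. For $m\le\sqrt\nb$ and fixed $\kappa$ and $\epsilon$, the optimal time is thus of exact order $\log\nb$ whenever $d=O(\log\nb/\log\log\nb)$.

\begin{proof}
Take $\lambda=\lceil C_0\ell_\kappa\rceil$, and redefine $\delta=1/\Lambda$. Only the reading has to be changed. We send
$$
q=\lceil C\kappa^{-2}(\log(W/w)+\lambda)\rceil
$$
pulses with independent settings, $\vartheta_i$ uniform in $[-1/w,1/w]$ and $\varphi_i$ uniform in $[0,\pi]$. We then wait $d$ steps. Let $r_i=(-1)^s$ if the result $s$ is reported, and $r_i=0$ if nothing is detected. The estimate $\hat y$ maximizes
$$
S(y')=\frac1q\sum_{i=1}^qr_i\cos(2\varphi_i+2\vartheta_iy')
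$$
over a grid of $[-W,W]$ that contains both endpoints, has mesh at most $w/2$, and has at most $4W/w+2$ points.

Suppose that $Y=y$ with $|y|\le W$. Given the settings, $r_i$ has mean $\kappa\cos(2\varphi_i+2\vartheta_iy)$. Therefore
$$
\EE S(y')=\frac\kappa2\,\frac{\sin t}t,\qquad t=2(y-y')/w.
$$
This is at least $0.45\kappa$ at the grid point closest to $y$, and at most $0.25\kappa$ when $|y'-y|>w$. The terms of $S$ are independent and lie in $[-1,1]$. By Hoeffding's inequality and a union bound, $|\hat y-y|>w$ has probability at most $(8W/w+4)e^{-q\kappa^2/200}$. This is at most $\delta$ for a suitable constant in $q$.

Let the record now include the seed, the occupation of the pulses, and the true and reported results. Sums over records then include an average over the seed. The associated operators are still real functions of $Y$, and we have just proved property (iii) of lemma~\ref{lem:reading}. Property (ii) follows from~\eqref{eq:kraus}. Indeed, all our readings have $W/w\le\nb$, so $q\le\Lambda$ for $C_0$ large, and $\sum|\vartheta_i|\le\Lambda/w$.

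The error bounds of lemmas~\ref{lem:shift}, \ref{lem:focus} and~\ref{lem:capture} use nothing else about readings. With $h=\frac18\log\nb$, they give a total error at most $C\sqrt\delta\log\nb$, which is at most $\epsilon$ for $C_0$ large. There are at most $C\lambda$ rounds, and their values of $\log(W/w)$ add up to at most $\log\nb+C\lambda^2$. This gives the length.
\end{proof}

\subsection{Photon loss}

\begin{prop}\label{prop:loss}
Suppose that the cavity starts in the vacuum and that, at the end of each step, each photon is lost with probability $\eta\in(0,\frac12]$. Under the assumptions of theorem~\ref{thm:main} or theorem~\ref{thm:noisy}, the corresponding feedback for $m=1$, of length $k$, gives
$$
F_k\ge1-\epsilon-9k\sqrt{\eta\nb}.
$$
Conversely, every feedback satisfies $F_k\le C/\sqrt{\eta\nb}$ for all $k\ge1$.
\end{prop}

\begin{proof}
The loss channel $\mathbb L$ has the no-loss Kraus operator $L_0=(1-\eta)^{\nnn/2}$, and $(1-L_0)^2\le1-L_0^2\le\eta\nnn$. For $\omega\ge0$, arguing as for~\eqref{eq:gentle}, we get
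$$
\|\mathbb L(\omega)-\omega\|_1\le\|L_0\omega L_0-\omega\|_1+\tr{\omega(1-L_0^2)}\le3\big(\eta\,\tr\omega\,\tr{\nnn\omega}\big)^{1/2}.
$$
Along the lossless run, the largest possible injections add up to at most $\sqrt\nb+(W_0+J'R)/\sqrt\nb\le3\sqrt\nb$. The mean photon number thus stays at most $9\nb$. Insert the $k$ loss channels one at a time, starting from the last step, so that each new one acts on a state of the lossless run. Summing over records with the Cauchy--Schwarz inequality, we see that each insertion changes $F_k$ by at most $9\sqrt{\eta\nb}$.

For the converse, $\bket{\nb|\mathbb L(\rho)|\nb}=\sum_{j\ge\nb}\bket{j|\rho|j}\binom j\nb(1-\eta)^\nb\eta^{j-\nb}$. Each of these binomial probabilities is at most $C/\sqrt{j\eta(1-\eta)}$.
\end{proof}

For fixed $d$, $\kappa$ and required fidelity, and for $\eta\to0$, the largest photon number that can be prepared is therefore $1/\eta$ up to a factor $O(\log^2(1/\eta))$.

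\section{Conclusion}

In the photon box with tunable atoms and unbounded injections, a prescribed large Fock state can be prepared from the vacuum with $(\frac12+o(1))\log_2\nb$ atoms, and no feedback does better to first order. A fixed delay affects only lower order terms. An unknown initial state changes the leading term to the quantity $H$ of~\eqref{eq:H}.

These results are asymptotic, and their constants are large and not optimized. They also rely on a phase shift that is exactly linear in the photon number, which in an experiment holds only over a limited range. Two mathematical questions remain open. From the vacuum, the lower bound pays for the delay once, whereas the feedback of theorem~\ref{thm:noisy} pays for it of the order of $\log\log\nb$ times, and we do not know whether a bounded number of feedback rounds suffices. We also do not know whether unbounded injections can replace the tuning of $\vartheta$, a case that proposition~\ref{prop:fixed} does not cover.

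\appendix

\section{Identities for displacement operators}

The relations $e^{-it\nnn}D_\beta e^{it\nnn}=D_{\beta e^{-it}}$ and $D_\beta D_{\beta'}=e^{i\,\mathrm{Im}(\beta\beta'^*)}D_{\beta+\beta'}$ give, for real $\alpha$ and $t$,
\begin{equation}\label{eq:weyl}
D_\alpha^\dag e^{it\nnn}D_\alpha=e^{i\alpha^2\sin t}\,e^{it\nnn}\,D_{\alpha(1-e^{-it})}.
\end{equation}
For $m\ge1$, the Gaussian average of displacements is (see~\cite{cg})
\begin{equation}\label{eq:gauss}
\frac m\pi\int e^{-m|\gamma|^2}D_\gamma\,d^2\gamma=\frac{2m}{2m+1}\left(\frac{2m-1}{2m+1}\right)^{\nnn}\le e^{-\nnn/m}.
\end{equation}
Indeed, both sides of the equality have expectation $\frac{2m}{2m+1}e^{-2|z|^2/(2m+1)}$ in every coherent state $\ket z$.

\section{The gentle measurement inequality}

For a positive trace-class operator $\omega$ and an orthogonal projector $\Pi$, we use the following form of the gentle measurement lemma~\cite{winter}:
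\begin{equation}\label{eq:gentle}
\|\omega-\Pi\omega\Pi\|_1\le2\big(\tr\omega\,\tr{\omega(1-\Pi)}\big)^{1/2}.
\end{equation}
To prove it, write $\omega-\Pi\omega\Pi=(1-\Pi)\omega+\Pi\omega(1-\Pi)$. Each of the two terms has trace norm at most $\|\omega^{1/2}\|_2\,\|(1-\Pi)\omega^{1/2}\|_2$.

\end{document}
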